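\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
{\theoremstyle{definition}\newtheorem{remark}[theorem]{Remark}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\Nb}{\operatorname{Nb}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{How Many Moves Does a Node Search Take?\\ Worst-Case Trade-offs between Searchers and Moves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Searchers who cannot teleport must capture an invisible, arbitrarily fast evader located in the nodes of a connected graph with $N$ nodes. We study the worst-case number of \emph{moves} they need, in terms of the search number $k$ and the number $r$ of \emph{spare} searchers, $0\le r\le k$.

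For \emph{internal monotone connected} (IMC) search, a minimal team needs $\Theta(Nk^2\log^2k)$ moves. With $r$ spare searchers the answer is $Nk^2/(r+1)$, up to a factor polylogarithmic in $N$. For \emph{internal} search, where monotonicity and connectedness are not required, a minimal team needs $\Theta(Nk^2)$ moves. With $r$ spare searchers the answer is $Nk+Nk^2/(r+1)^2$, again up to a factor polylogarithmic in $N$. The upper bounds hold for every connected graph. The lower bounds are worst-case bounds, valid for all sufficiently large $k$ and all $N\ge k^4$.

In particular, graphs of bounded search number can be cleared in a linear number of moves without any spare searcher. The short IMC searches can be computed in polynomial time from any given IMC search with $k$ searchers.
\end{abstract}

\section{Introduction}

This paper is about how long a graph search has to last. The question arises in the following two situations.

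\begin{enumerate}
\item Robots sweep a building, whose rooms and doors are the nodes and edges of a graph $\G$. They look for an intruder who is invisible, arbitrarily fast and informed of their positions. The swept rooms must form one connected region, no part of which is ever given up.
\item The task is the same, but the robots may pass through rooms which they do not intend to hold, and may give up rooms already swept.
\end{enumerate}

In the terminology of Kehagias, Hollinger and Gelastopoulos \cite{KHG}, the first problem is \emph{internal monotone connected} (IMC) node search and the second is \emph{internal} node search. In both, a robot which is needed elsewhere has to walk there. This is irrelevant to the \emph{number} of searchers, because a jump can be replaced by a walk. But the replacement only bounds the number of moves by $O(N^2)$ on a graph with $N$ nodes, whereas a single robot can visit all nodes in $2N$ moves. The first open problem listed in \cite[Section 7]{KHG} asks how well a team of at least the minimal size can do, in particular with respect to the number of moves.

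Earlier work on the length of searches is of three kinds. Moves have been counted for special graphs, such as tori, chordal rings and hypercubes \cite{FHL1,FHL2}, following the introduction of connected search in \cite{BFFS}. The complexity of minimizing distance or time on a given graph is studied in \cite{BTK}. When teleporting is allowed, the number of rounds of a search is related to the length of a path decomposition \cite{BH,DKZ}. The field is surveyed in \cite{Nisse}. We are not aware of an earlier bound, linear in $N$, for a minimal team of walking searchers on all graphs of bounded search number.

Our main contribution is a worst-case answer to the problem of \cite{KHG}. Consider the connected graphs with at most $N$ nodes and search number $k$ (for the type of search in question), and allow $k+r$ searchers. For all sufficiently large $k$ and all $N\ge k^4$, the number of moves needed on the worst such graph is as follows; $\widetilde\Theta$ hides a factor polylogarithmic in $N$.
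\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}\hline
 & $r=0$ & $0\le r\le k$ & Theorems\\\hline
IMC & $\Theta(Nk^2\log^2k)$ & $\widetilde\Theta\big(Nk^2/(r+1)\big)$ & \ref{thm:upper}, \ref{thm:lowimc}\\\hline
internal & $\Theta(Nk^2)$ & $\widetilde\Theta\big(Nk+Nk^2/(r+1)^2\big)$ & \ref{thm:upper}, \ref{thm:internal}, \ref{thm:lowint}\\\hline
\end{tabular}
\end{center}
The upper bounds hold for all $N$ and $k$. The two rows differ polynomially: $\lfloor\sqrt k\rfloor$ spare searchers bring internal search down to about $Nk$ moves, while IMC search may still need $Nk^{3/2}$.

The upper bounds come from reordering a given search. We show that, without adding searchers, one can make every stretch in which the number of guards stays above its initial value take place in a connected part of the graph. The free searchers then travel as one convoy along nested depth-first tours. The reordering is an uncrossing argument in the tradition of \cite{BS}. Its closest relatives are the typical sequences of \cite{BK} and the Dealternation Lemma of \cite{BP}, which limit how often an optimal decomposition alternates between the two sides of a separation. In IMC search the convoy must also stay in the clear region. We bound the resulting detours by extending the analysis of greedy online Steiner forest in \cite{AAB}; see \cite{BDM,GHHJ} for later work on that algorithm. For internal search we show that whenever the tours are long, a small cut frees more searchers than it occupies.

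Section \ref{sec:pre} translates searches into orderings of events, and Section \ref{sec:re} gives two reordering lemmas. The upper bounds are proved in Sections \ref{sec:up} and \ref{sec:int}, and the lower bounds in Section \ref{sec:low}. Section \ref{sec:con} lists open problems. The estimate on detours is proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec:pre}

\subsection{Basic concepts and notation}

Throughout, $\G=(V,E)$ is a simple connected graph with at least two nodes, and $N=|V|$ unless stated otherwise. We write $\log x$ for $\max(1,\log_2x)$. All implied constants are absolute. For $A\subseteq V$, the set of nodes of $A$ with a neighbor outside $A$ is denoted by $\partial A$.

We use the node game of \cite{KHG}. At time $0$ all nodes are \emph{dirty}. In an \emph{internal} search, a \emph{move} either places a new searcher on a node or slides one searcher along one edge; searchers are never removed. After each move the occupied nodes are \emph{clear}, and every node joined to a dirty node by a path of unoccupied nodes is dirty. The search must end with all nodes clear. A move clears at most one node. If $A$ is the clear set, then every node of the \emph{frontier} $\partial A$ is occupied.

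An internal search is \emph{IMC} if the clear set never shrinks and always induces a connected subgraph. It is \emph{rooted} if all searchers are placed on the same node. The least numbers of searchers in an internal and in an IMC search are $s_N^i(\G)$ and $s_N^{imc}(\G)$. The searches in our upper bounds are rooted, while our lower bounds do not assume this.

\subsection{Layouts}

A \emph{layout} is a listing $v_1,\dots,v_N$ of $V$. Put $A_i=\{v_1,\dots,v_i\}$. The \emph{width} of the layout is $\max_i|\partial A_i\cup\{v_i\}|$. The layout is \emph{connected} if every $A_i$ induces a connected subgraph.

\begin{lemma}\label{lem:layout}
$\G$ has a connected layout of width at most $s_N^{imc}(\G)$, and a layout of width at most $s_N^i(\G)$.
\end{lemma}

\begin{proof}
For the first claim, list the nodes in the order in which an IMC search clears them.

The second claim follows from known results. An internal node search is also a mixed edge search \cite[Theorem B.1]{KHG}, so the mixed search number $k$ of $\G$ is at most $s_N^i(\G)$. By \cite{TUK}, $\G$ has a \emph{full proper path decomposition} of width $k$. This is a path decomposition $X_1,X_2,\dots$ in which all bags have $k+1$ nodes, consecutive bags share $k$ nodes, and every node of an inner bag lies in another bag too. List $X_1$, beginning with the node outside $X_2$, and then the new node of each later bag. When a bag other than the last is completed by $v_i$, one of its nodes different from $v_i$ has all its neighbors listed. Hence the width is at most $k$.
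\end{proof}

\subsection{Events and routes}

Let $\HH$ be an acyclic digraph, possibly with parallel arcs. Its vertices are called \emph{events} and have weights in $\{-1,0,1\}$; the weight of a set $W$ of events is $w(W)$. An \emph{ideal} of $W$ is a subset $Z$ which receives no arc from $W\setminus Z$. Walks, distances and components ignore the directions of arcs.

\begin{definition}
$\HH$ is an \emph{event digraph} if its total weight is $0$ and every proper nonempty ideal has positive weight. An \emph{order} is a listing of the events in which all arcs point forward. The \emph{height} of an event is the weight of the prefix ending with it. A \emph{route} is a walk in $\HH$ together with an order which is a subsequence of the walk; at the visits in this subsequence the events are \emph{executed}. A route is \emph{safe} if every event is executed at its first visit.
\end{definition}

An event digraph is connected. We denote its number of events by $n$. From a layout of width at most $k$ we build two digraphs with $n\le2N$, in which every event is \emph{located} at a node of $\G$.

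\begin{enumerate}
\item \textbf{The wire digraph.} Every node $v_i$ has an \emph{entry} event. If $v_i$ is the last neighbor of some earlier nodes, we choose one of them as the \emph{slider} of $v_i$. Every node which is never a slider also has a \emph{release} event. The \emph{wire} of $u$ is a directed path through the entry of $u$, the entries of the later neighbors of $u$ in layout order, and the release of $u$ if there is one. The digraph is the arc-disjoint union of the wires. The weight of an event is its outdegree minus its indegree. Thus it is $1$ for an entry without a slider, $0$ for an entry with a slider, and $-1$ for a release.

\item \textbf{The bipartite digraph.} Every node $u$ has an entry $u^+$ of weight $1$ and a release $u^-$ of weight $-1$. There is an arc $u^+\to v^-$ whenever $u=v$ or $uv\in E$.
\end{enumerate}

Given an ideal, call a node \emph{entered} if its entry belongs to the ideal. Call it \emph{open} if moreover the last event of its wire (respectively, its release) does not. In both digraphs the weight of the ideal is the number of open nodes, and
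\begin{equation}\label{eq:closed}
\text{all neighbors of an entered node which is not open are entered.}
\end{equation}
As $\G$ is connected, both are event digraphs.

List the entries in layout order and insert every release as early as possible. In the bipartite digraph the entry of $v_i$ then has height $|\partial A_{i-1}|+1\le k+1$. In the wire digraph it has height $|\partial A_{i-1}|$ if there is a slider, and $|\partial A_i\cup\{v_i\}|$ otherwise, so all heights are at most $k$. If the layout is connected, the wire digraph has a single source.

\begin{lemma}\label{lem:convoy}
In either digraph, a route of length $\ell$ with heights at most $K$ yields a rooted internal search of $\G$ with $K$ searchers and $O(K\ell)$ moves. A safe route in the wire digraph yields such a search which is IMC.
\end{lemma}

\begin{proof}
Place all searchers at the location of the first event of the walk. Keep one \emph{guard} on every open node. The other searchers form a \emph{convoy}, possibly empty, which follows the locations of the events on the walk. It follows an arc of the wire of $u$ by passing through $u$, which takes at most two edges. An arc of the bipartite digraph takes at most one edge.

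When an entry of weight $1$ is executed, the convoy is nonempty, since heights are at most $K$, and it leaves a guard. At an entry with a slider, the guard of the slider moves to the new node. At a release, the guard joins the convoy. By \eqref{eq:closed}, entered nodes remain clear. On a safe route in the wire digraph no node is visited before its entry. So the clear set is the set of visited nodes, which is connected and never shrinks.
\end{proof}

\section{Reordering the Events}\label{sec:re}

In this section we describe two ways of changing an order while keeping control of the heights. For a set $W$ of events, let $\mu(W)$ be the least weight of an ideal of $W$. The \emph{defect} of $W$ is
\[
\df(W)=\big(-\mu(W)\big)+\big(w(W)-\mu(W)\big).
\]
Both terms are nonnegative and additive over the components of $W$. The second is the largest weight of the complement of an ideal. Note that reordering an interval changes no height outside it.

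An order of $W$ is \emph{tight} if the following holds for every interval $I$ of it: if some proper nonempty ideal of $I$ has weight $\mu(I)$, then so has some proper nonempty prefix of $I$. In a tight order $\mu(I)$ is always attained by a prefix. So, if $f(i)$ is the weight of the first $i$ events, the interval of positions $(a,b]$ has defect
\begin{equation}\label{eq:df}
f(a)+f(b)-2\min_{a\le i\le b}f(i).
\end{equation}

\begin{lemma}\label{lem:tight}
Every interval $W$ of an order can be made tight without raising any event.
\end{lemma}

\begin{proof}
Suppose that an interval $I$ and its ideal $Z$ violate the definition. Move $Z$ to the front of $I$, keeping the order within $Z$ and within $I\setminus Z$. If $A$ is the old prefix of $I$ ending with an event, the new one is $A\cap Z$ or $A\cup Z$. Both are ideals, so both weigh at least $w(Z)$. Since
\[
w(A\cap Z)+w(A\cup Z)=w(A)+w(Z),
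\]
both weigh at most $w(A)$. Hence no event is raised. The number of prefixes of $I$ with weight $\mu(I)$ has increased, so some event is lowered. Heights are nonnegative integers, so repeating this step ends with a tight order.
\end{proof}

\begin{lemma}\label{lem:split}
Let $W$ be an interval of an order.
\begin{enumerate}
\item For every integer $\delta\ge1$, $W$ can be reordered, without raising any event, and cut into at most $\df(W)/\delta+2$ intervals of defect at most $\delta$.
\item Suppose $W$ is partitioned into parts with no arcs between them. Listing the parts one after another in any sequence, each in its inherited order, raises no event by more than $\df(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, make $W$ tight and let $f$ be its prefix weight. Cut at the first positions where $f$ equals $-\delta,-2\delta,\dots$ and $\mu(W)$. Cut also at the last positions where $f$ equals $\mu(W)+\delta,\mu(W)+2\delta,\dots$, using only values up to $w(W)$. Now apply \eqref{eq:df}.

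For part 2, consider an event and a part $X$ not containing it. The contribution of $X$ to its height was at least $\mu(X)$, and is now $0$ or $w(X)$. It has grown by at most $\df(X)$. Sum over $X$.
\end{proof}

\section{Search along Nested Tours}\label{sec:up}

The main result of this section is Theorem \ref{thm:upper}, which contains three of the four upper bounds. We first decompose an order into nested connected blocks and then construct a short route through the blocks.

\subsection{Plans}

\begin{definition}
A \emph{plan} is a recursive decomposition of $\HH$ into connected sets, called \emph{blocks}. The set of all events is a block. Every block with more than one event is divided into a sequence of \emph{rounds}, and every round is partitioned into smaller blocks. An order \emph{conforms} to the plan if all blocks and rounds are intervals and the rounds of each block appear in the given sequence; we require that such an order exists. The \emph{depth} of the plan is the largest number of nested blocks with more than one event. Its \emph{breadth} is the largest number of rounds in a block.
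\end{definition}

\begin{lemma}\label{lem:plan}
Let the event digraph $\HH$ have an order with heights at most $k$.
\begin{enumerate}
\item There is a plan of depth at most $k$ and breadth at most $3$, all of whose conforming orders have heights at most $k$.
\item If $\lceil\log n\rceil\le r\le k$, there is a plan of depth at most $\lceil\log n\rceil$ and breadth $O(k\log n/r)$, all of whose conforming orders have heights at most $k+r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, make the order tight. Call an interval an \emph{excursion} if it has weight $0$ and its proper nonempty prefixes have positive weight. By tightness, its proper nonempty ideals have positive weight too. It follows that \emph{every excursion is connected}: otherwise it would be the disjoint union of two such ideals.

The whole order is an excursion. An excursion with more than one event consists of an event of weight $1$, a possibly empty sequence of excursions, and an event of weight $-1$. We take these three pieces as its rounds and recurse. The blocks of the middle round have weight $0$, so permuting them changes no height. Each level of nesting starts one unit higher, so the depth is at most $k$.

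For part 2, put $\delta=\lfloor r/\lceil\log n\rceil\rfloor$. Given a block with its order, cut it into two halves whose sizes differ by at most one. Apply Lemma \ref{lem:split}(1) to each half. The resulting intervals are the rounds, and their components, with the inherited orders, are the smaller blocks. The depth is at most $\lceil\log n\rceil$.

By Lemma \ref{lem:split}(2), each level of the recursion raises an event by at most $\delta$, however the blocks of a round are arranged. So heights never exceed $k+r\le2k$. Since ideals of $\HH$ have nonnegative weight, the defect of an interval is at most the sum of the prefix weights at its two ends. Thus each half has defect at most $4k$, and the breadth is at most $8k/\delta+4$.
\end{proof}

\subsection{From plans to routes}

A safe route cannot use the arcs of a block before executing it, and may have to make a long detour through earlier events. Once executed, however, the block is a shortcut for this detour. The next lemma, proved in Appendix \ref{app}, bounds the total length of such detours.

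\begin{lemma}\label{lem:cycle}
Insert the edges $e_1,\dots,e_m$ of a connected graph one at a time. Call a vertex \emph{live} if it is incident both with an inserted edge and with an edge not yet inserted. Suppose that at most $K$ vertices are live at any time. Let $\delta_j$ be the distance between the ends of $e_j$ just before its insertion, with $\delta_j=0$ if they are not yet connected. Then $\sum_j\delta_j=O(m\log^2K)$.
\end{lemma}

\begin{lemma}\label{lem:route}
Suppose that $\HH$ has a plan of depth $D$ and breadth $b$, all of whose conforming orders have heights at most $K$. Then $\HH$ has a route of length $O(bDn)$ with heights at most $K$. If $\HH$ is the wire digraph of a connected layout, it has a safe route of length $O(bDn\log^2K)$ with heights at most $K$.
\end{lemma}

\begin{proof}
A \emph{tour} of a connected set $S$ is a closed walk around a spanning tree of $S$; its length is less than $2|S|$. We use a standard property of depth-first search. Suppose that all vertices of an acyclic digraph are reachable from one source, and that the arcs leaving each vertex are linearly ordered. Then some spanning out-tree, with children in this order, has a preorder in which all arcs of the digraph point forward. Indeed, run a depth-first search which scans arcs in the opposite order; its reverse postorder is that preorder.

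\medskip\noindent\textbf{I.} \emph{The safe route.} Add an auxiliary event with one arc, to the source, and regard it as already executed. Its visits will be deleted at the end. For every other event fix one in-neighbor, its \emph{parent}.

For each block $P$ we construct a closed walk which executes $P$. It starts at a given executed event $z(P)$ which has an arc into $P$. If $P$ is a single event, cross this arc and return. Otherwise let $Z(P)$ consist of $z(P)$ and the parents, outside $P$, of the events of $P$. Let $S(P)$ be a smallest connected set which contains $Z(P)$ and consists of events executed before $P$.

We treat the rounds of $P$ in sequence. For a round $W$, let $S$ be the union of $S(P)$ and the earlier rounds of $P$. Following parents shows that $S$ is connected. Fix a tour of $S$ starting at $z(P)$, and a tour of each block of $W$. Contract $S$ and each of these blocks to single vertices, and order the arcs leaving each vertex by the positions of their tails on its tour. The resulting digraph is acyclic. Every block contains an event whose parent lies in $S$ or in another block of $W$, so all blocks are reachable from $S$. Take the out-tree described above.

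Now follow the tour of $S$. On first reaching the tail $z$ of a tree arc into a block $P'$, do the following.
\begin{enumerate}
\item Execute $P'$ recursively, with $z(P')=z$.
\item Cross the arc and go, inside $P'$, to the start of its tour. Follow this tour, treating the tree arcs leaving $P'$ in the same way.
\item Go back inside $P'$ and recross the arc.
\end{enumerate}
The blocks are executed in preorder. So we obtain a conforming order, and no event is visited before it is executed. Apart from the recursive executions, the round takes $O(|S(P)|+|P|)$ steps. It remains to prove that
\begin{equation}\label{eq:steiner}
\sum_P|S(P)|=O(n\log^2K),
\end{equation}
where the sum is over the blocks with more than one event at one level of the plan.

\medskip\noindent\textbf{II.} \emph{Proof of \eqref{eq:steiner}.} These blocks are disjoint intervals of the final order. Regard every remaining event as an interval $P$ of its own, with $Z(P)$ consisting of its parent. Go through all intervals in order. For each $P$, first insert the arcs of a spanning tree of $P$ in the order of their heads. Then insert one arc into $P$ from each event of $Z(P)$. After each interval the inserted arcs connect all events so far, and in total at most $3n$ arcs are inserted.

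In the wire digraph the weight of a prefix is the number of arcs leaving it. Hence $|Z(P)|\le K$. Let $x$ be the last event of $P$ reached by the insertions. A live vertex is $x$ itself, or an end of a chosen arc from $Z(P)$, or the tail of an arc leaving the prefix before $x$. So at most $3K+1$ vertices are live.

For every $z\in Z(P)$ except the first, the arc from $z$ closes a cycle. Follow, starting at $z$, a shortest path between its ends just before its insertion. Before entering $P$, this path meets a member of $Z(P)$ whose arc was inserted earlier. The union of these initial pieces connects $Z(P)$ through events which precede $P$. So $|S(P)|$ is at most $1$ plus the sum of the corresponding $\delta_j$, and Lemma \ref{lem:cycle} gives \eqref{eq:steiner}.

\medskip\noindent\textbf{III.} \emph{Routes which need not be safe.} Use the same construction with $S=P\cup\{z(P)\}$, allowing $z(P)\in P$. In the contracted digraph, give the source one arc to each block $P'$ of the round and no incoming arcs. This arc is handled when the tour of $S$ first meets $P'$, and needs no crossing. Each round now takes $O(|P|)$ steps.
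\end{proof}

\begin{theorem}\label{thm:upper}
Let $0\le r\le k$.
\begin{enumerate}
\item If $s_N^i(\G)\le k$, then $\G$ has a rooted internal search with $k$ searchers and $O(Nk^2)$ moves.
\item If $s_N^{imc}(\G)\le k$, then $\G$ has a rooted IMC search with $k$ searchers and $O(Nk^2\log^2k)$ moves. It also has one with $k+r$ searchers and
\[
O\Big(\frac{Nk^2}{r+1}\,\log^2k\,\log^2N\Big)\quad\text{moves.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take the wire digraph of a layout given by Lemma \ref{lem:layout}, and apply Lemmas \ref{lem:plan}, \ref{lem:route} and \ref{lem:convoy}. If $r<\lceil\log n\rceil$, the last bound follows from the one for $k$ searchers.
\end{proof}

\begin{remark}
Given the layout, these searches can be computed in polynomial time. The ideals in Lemma \ref{lem:tight} are found by minimum cuts \cite{Picard}, prescribing one event inside the ideal and one outside. For $S(P)$ a $2$-approximate Steiner tree suffices. In particular, the construction can be applied to the output of the GSST algorithm of \cite{KHG}, and it adds no searcher.
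\end{remark}

The same argument gives a statement about pathwidth. Recall that the pathwidth of $\G$ is the least value of $\max_i|\partial A_i|$ over all layouts \cite{Kin}.

\begin{corollary}
A connected graph of pathwidth $p$ has a layout with $\max_i|\partial A_i|=p$ and $\sum_i\dist(v_i,v_{i+1})=O(pN)$.
\end{corollary}

\begin{proof}
The bipartite digraph has an order with heights at most $p+1$. Apply Lemmas \ref{lem:plan}(1) and \ref{lem:route}, and list the nodes in the order of their entries. Just before each entry at most $p$ nodes are open, so \eqref{eq:closed} gives $|\partial A_i|\le p$.
\end{proof}

\section{Internal Search with Spare Searchers}\label{sec:int}

Without the IMC restrictions, spare searchers can guard nodes far from the clear region and thereby cut the remaining work into independent parts. This leads to the stronger trade-off of Theorem \ref{thm:internal}.

In this section $\HH$ is the bipartite digraph. For a set $D$ of events, let $D^+$ and $D^-$ be its entries and its releases. Entries are sources and releases are sinks. So, if $D$ lies in an interval $W$, we may move $D^+$ to the front of $W$ and $D^-$ to its end. We call this \emph{extracting} $D$; it increases the largest height in $W$ by at most $|D|+1$.

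Let $X$ be a union of components of $W\setminus D$. Adding $D^+$ to an ideal of $X$ gives an ideal of $W$. Likewise, adding $D^-$ to the complement of an ideal of $X$ gives the complement of an ideal of $W$. Hence
\begin{equation}\label{eq:delete}
\mu(X)\ge\mu(W)-|D^+|,\qquad w(X)-\mu(X)\le w(W)-\mu(W)+|D^-|,
\end{equation}
and in particular $\df(X)\le\df(W)+|D|$.

We need the clustering by exponential shifts of Miller, Peng and Xu, in the form used in \cite{MPVX}. Here $\Nb(C)$ is the set of vertices outside $C$ which have a neighbor in $C$.

\begin{lemma}\label{lem:cluster}
There is a constant $c_0$ with the following property. For $\rho\ge c_0\log n$, the vertices of a graph with $p\le n$ vertices can be partitioned into \emph{clusters} $C$ of diameter at most $\rho$, measured in the whole graph, so that $\sum_C|\Nb(C)|\le c_0\,p\log n/\rho$.
\end{lemma}

\begin{proof}
Give the vertices $z$ independent exponential variables $\xi_z$ of rate $\theta=4\ln(2n)/\rho\le1/2$. Assign $v$ to the $z$ which maximizes $\xi_z-\dist(v,z)$. With probability at least $3/4$ all $\xi_z$ are at most $\rho/2$, which gives the diameter bound. If $v$ is adjacent to the cluster of $z$, then $\xi_z-\dist(v,z)$ is within $2$ of the maximum. By lack of memory, the $i+1$ largest values are within $2$ of each other with probability at most $(1-e^{-2\theta})^i$. So $\sum_C|\Nb(C)|$ has expectation at most $p(e^{2\theta}-1)\le4\theta p$. Apply Markov's inequality.
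\end{proof}

The next lemma divides an interval into pieces, each of which is either smaller or much lower.

\begin{lemma}\label{lem:refine}
There is a constant $c_1\ge1$ with the following property. Let $P$ be a connected interval of an order, with $|P|\ge2$, heights at most $M\le K$ and defect at most $\sigma$, where $\sigma$ is a positive integer. Let $g\ge\sigma$. Then $P$ can be reordered and cut into connected intervals $P'$ of defect at most $\sigma$ such that:
\begin{enumerate}
\item all heights in $P$ are at most $M+c_1\sigma$;
\item every $P'$ has at most $2|P|/3$ events or has heights at most $M+c_1\sigma-g$;
\item from any event of $P$, some closed walk of length
\[
O\big(|P|\,(g/\sigma+K/\sigma^2)\log^2n\big)
\]
visits an event of each $P'$, in the order of these intervals.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Psi=c_2|P|(g/\sigma+K/\sigma^2)\log^2n$, where $c_2$ is a large constant. For a base point $o\in P$, let $\spn(W)\le2|P|$ be the least length of a closed walk in $P$ through $o$ and all events of $W$.

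It is enough to reorder $P$, with heights at most $M+O(\sigma)$, and cut it into \emph{segments} of defect at most $9\sigma$ and total span $O(\Psi)$, of the following two kinds. A \emph{small} segment has no component with more than $2|P|/3$ events. A \emph{low} segment has heights at most $M+O(\sigma)-g$. Indeed, Lemma \ref{lem:split} then cuts each segment into at most $11$ intervals of defect at most $\sigma$. We list the components of each such interval in the sequence in which the closed walk of its segment meets them. This raises no event by more than $\sigma$.

\medskip\noindent\textbf{I.} \emph{Reducing the diameter.} If $|P|<\sigma$, put $D_0=P$. Otherwise apply Lemma \ref{lem:cluster} to $P$ with $\rho_0=c_0|P|\log n/\sigma$, and let $D_0$ be the union of the sets $\Nb(C)$. Then $|D_0|\le\sigma$, and every component of $P\setminus D_0$ lies in one cluster. Extract $D_0$. The sets $D_0^+$ and $D_0^-$ are small segments, and $\df(P\setminus D_0)\le2\sigma$.

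If $P\setminus D_0$ is small, we are done. Otherwise it has a component $Q$ with more than $2|P|/3$ events. List the other components before $Q$, as one small segment. So far heights have grown by $O(\sigma)$. It remains to treat $Q$, which has defect at most $2\sigma$ and diameter at most $\rho_0$ in $P$. Choose $o\in Q$.

\medskip\noindent\textbf{II.} \emph{The two ramps.} Make $Q$ tight, let $f$ be its prefix weight and put $c=\lfloor|Q|/2\rfloor$. We have $f\ge-2\sigma$ and $f(|Q|)\le2\sigma$. A segment contained in $(0,c]$ or in $(c,|Q|]$ is small. If $f(c)<2\sigma$, these two halves have defect at most $8\sigma$ by \eqref{eq:df}, and we are done.

Otherwise put $J=\lfloor f(c)/\sigma\rfloor\le K/\sigma+O(1)$. For $2\le i\le J$, let $a_i\le c$ be the last and $b_i\ge c$ the first position with $f=i\sigma$. For $3\le i\le J$ put
\[
I_i=(a_{i-1},a_i],\qquad I_i'=(b_i,b_{i-1}].
\]
These intervals have defect $\sigma$, and $(0,a_2]$ and $(b_2,|Q|]$ have defect at most $8\sigma$. By tightness, the empty set is the only ideal of least weight in $I_i$, and the whole interval is the only one in $I_i'$. Hence every component of $I_i$ has weight at least $1$, and every component of $I_i'$ has weight at most $-1$.

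If $\sum_i\spn(I_i)$ and $\sum_i\spn(I_i')$ are both at most $\Psi$, we take all these intervals, together with $(a_J,c]$ and $(c,b_J]$, as segments. Otherwise let $j$ be the first index at which one of the two partial sums exceeds $\Psi$. Both partial sums are then at most $\Psi+2|P|$. Call the family $I_3,\dots,I_j$ or $I_3',\dots,I_j'$ with the larger sum the \emph{ramp}, and call the components of its intervals \emph{steps}.

\medskip\noindent\textbf{III.} \emph{The ramp can be cut.} We claim that $Q$ has a partition into $X$, $D$, $Y$ such that $|D|\le\sigma$, no arc joins $X$ and $Y$, and each of $X$, $Y$ contains at least $g$ steps. Suppose not.

Let $\rho$ run through the numbers $2^ic_0\log n$, $i\ge0$, up to the first which is at least $\rho_0$. For each $\rho$, apply Lemma \ref{lem:cluster} to $P$ and restrict the clusters and their neighborhoods to $Q$. Put $\beta=\sum_C|\Nb(C)|\le c_0|P|\log n/\rho$. Let $u(C)\le j$ be the number of ramp intervals which have a step contained in $C$. Any other ramp interval meeting $C$ also meets $\Nb(C)$. So $C$ meets at most $u(C)+|\Nb(C)|$ ramp intervals. We bound $\sum_Cu(C)$ over three classes of clusters.
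\begin{enumerate}
\item Clusters with $|\Nb(C)|>\sigma/2$ contribute at most $2\beta j/\sigma$.
\item Clusters with $|\Nb(C)|>\sigma u(C)/(2g)$ contribute at most $2\beta g/\sigma$.
\item The remaining clusters contribute less than $2g+j+\sigma$. Otherwise, collect them one at a time until their values $u(C)$ sum to at least $g$. Let $X$ be their union and $D=\Nb(X)$. Then $|D|\le\sigma/2+\sigma/2$, and the collected sum is less than $g+j$. The other clusters contain at least $g+\sigma$ steps, of which at most $\sigma$ meet $D$. This gives the partition which we assumed not to exist.
\end{enumerate}
Let $n_\rho(I)$ be the number of clusters meeting $I$. Since $\rho\le2\rho_0$, summing over the ramp intervals gives
\[
\rho\sum_In_\rho(I)=O\big(\rho\,(\beta/\sigma+1)(g+j)\big)=O\big(|P|\,(g/\sigma+K/\sigma^2)\log n\big).
\]

For a ramp interval $I$ and each $\rho$, choose a representative from $I$ in each cluster meeting $I$. Join every event of $I$ to its representative at the smallest scale, every representative to its representative at the next scale, and the representatives at the largest scale to $o$, always by shortest paths. This shows that
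\[
\spn(I)=O\Big(|I|\log n+\sum_\rho\rho\,n_\rho(I)\Big).
\]
There are $O(\log n)$ scales. So the total span of the ramp is at most $\Psi$ if $c_2$ is large, a contradiction. The claim is proved.

\medskip\noindent\textbf{IV.} \emph{Using the cut.} Reorder $Q$ as $D^+,X,Y,D^-$, keeping the order within $X$ and within $Y$. The segments are $D^+$, $D^-$ and the intersections of $X$ and of $Y$ with the former intervals
\[
(0,a_2],\ I_3,\dots,I_j,\ (a_j,b_j],\ I_j',\dots,I_3',\ (b_2,|Q|].
\]
The central interval $(a_j,b_j]$ has defect $0$. By \eqref{eq:delete} all segments have defect at most $9\sigma$, and their total span is $O(\Psi)$. All are small, except possibly the two central ones.

Consider an event of $X$ or $Y$. Let $A$ be the old prefix of $Q$ ending with it, and let $T$ be the one of $X,Y$ which does not contain it. Since $|D^+|-w(D\cap A)\le\sigma$ and $w(X)\le\df(X)\le3\sigma$, the event is raised by at most
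\[
4\sigma-w(T\cap A).
\]
We always have $w(T\cap A)\ge-\df(T)\ge-3\sigma$, so heights grow by $O(\sigma)$.

Now let the event be central, and suppose first that the ramp is $I_3,\dots,I_j$. The prefix $A$ consists of $(0,a_2]$, the ramp intervals and a prefix of the central interval. The first of these has $\mu\ge-2\sigma$ and the others have $\mu=0$. For each such interval $W$, apply \eqref{eq:delete} to $T\cap W$ with the steps contained in $T$ removed. These steps have total weight at least $g$, so $w(T\cap A)\ge g-3\sigma$. If the ramp is $I_3',\dots,I_j'$, the second inequality of \eqref{eq:delete} gives in the same way $w(T\setminus A)\le-g+3\sigma$. As $w(T)\ge-3\sigma$, we get $w(T\cap A)\ge g-6\sigma$. In both cases the central segments are low.
\end{proof}

\begin{theorem}\label{thm:internal}
If $s_N^i(\G)\le k$ and $0\le r\le k$, then $\G$ has a rooted internal search with $k+r$ searchers and
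\[
O\Big(\Big(Nk+\frac{Nk^2}{(r+1)^2}\Big)\log^5N\Big)\quad\text{moves.}
\]
\end{theorem}

\begin{proof}
If $k\ge N$, one depth-first tour of the team, leaving a guard at each node, suffices. So let $k<N$. Put $K=k+r$ and $\sigma_0=\lfloor(r-1)/(2c_1\log n)\rfloor$. If $\sigma_0<1$, then $r=O(\log N)$ and Theorem \ref{thm:upper}(1) gives the result.

Otherwise we refine the order recursively. Each current interval $P$ is connected and has a parameter $\sigma\ge\sigma_0$ such that
\begin{equation}\label{eq:inv}
\df(P)\le\sigma\quad\text{and all heights in $P$ are at most }K-2c_1\sigma\log_2|P|.
\end{equation}
At the start $P$ is the whole order given by Lemma \ref{lem:layout}, with defect $0$ and heights at most $k+1$, and $\sigma=\sigma_0$.

If $|P|\ge2$, apply Lemma \ref{lem:refine} with $g=c_1\sigma(1+2\log n)$. A piece with at most $2|P|/3$ events satisfies \eqref{eq:inv} with the same $\sigma$, because $2\log_2(3/2)>1$. Every other piece satisfies it with $2\sigma$. Heights are nonnegative, so $\sigma\le K$ whenever $|P|\ge2$. Hence each event becomes an interval of its own after $O(\log n)$ refinements, and its height is then at most $K$.

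Insert the closed walks of the pieces, recursively, into the closed walk of $P$. This gives a route of length
\[
O\big(n\,(\log n+K/\sigma_0^2)\log^3n\big)=O\big(n\,(1+k/r^2)\log^5n\big).
\]
Lemma \ref{lem:convoy} completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:low}

In this section $k$ is larger than a suitable absolute constant, $N\ge k^4$, $0\le r\le k$ and $K=k+r$. We construct graphs with at most $N$ nodes in which much of the team must travel repeatedly between distant cliques.

\subsection{Layered graphs}

A time $t$ is \emph{critical} for a clique $Q$ if $Q$ has a dirty node at time $t$ and none at time $t+1$. At such a time $Q$ contains $|Q|-1$ frontier nodes.

\begin{lemma}\label{lem:spider}
Some graph $\G$ with at most $N$ nodes has $s_N^i(\G)=s_N^{imc}(\G)=k$, and every internal search of it with at most $2k$ searchers makes $\Omega(Nk)$ moves.
\end{lemma}

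\begin{proof}
To one node of a $(k+1)$-clique attach four paths of length $\lfloor N/8\rfloor$, each ending in a $(k-1)$-clique. The large clique requires $k$ searchers. This many suffice for an IMC search which starts in that clique, clears the attachment node last among its nodes, and then treats the paths in turn. Each small clique is visited by at least $k-2$ searchers. So at least $4(k-2)-2k$ trips are made between small cliques.
\end{proof}

A \emph{layered graph} is obtained from a tree by replacing each vertex by a clique, called a \emph{layer}, and joining adjacent layers completely. A layer is \emph{swept} if all its nodes are clear. In any search with at most $K$ searchers the following hold.
\begin{enumerate}
\item[\textbf{L1}] On the tree path from a swept layer to an unswept one, the layer before the first unswept layer lies entirely in the frontier.
\item[\textbf{L2}] Every clear node of an unswept layer is in the frontier. Hence no path of clear nodes meets $K+1$ unswept layers.
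\end{enumerate}

\subsection{Internal search}

The nesting argument in the next proof is modeled on the three-branch argument of Parsons \cite{Parsons}.

\begin{theorem}\label{thm:lowint}
Let $k$ be sufficiently large, $N\ge k^4$ and $0\le r\le k$. Some graph $\G$ with at most $N$ nodes has $s_N^i(\G)=k$, and every internal search of it with at most $k+r$ searchers makes $\Omega\big(Nk+Nk^2/(r+1)^2\big)$ moves.
\end{theorem}

\begin{proof}
Put $s=r+1$, $h=\lfloor k/(10s)\rfloor$ and $\ell=\lfloor N/(2s)\rfloor$. By Lemma \ref{lem:spider} we may assume $s^2\le k$, so that $h\ge2$, and we only need the bound $\Omega(Nk^2/s^2)$.

\medskip\noindent\textbf{I.} \emph{The graph.} The \emph{tube} is a chain of $\ell$ layers of size $s$. For $1\le j\le h$, \emph{branch} $j$ is a chain of five layers whose three inner layers have size $s$. Its first two layers form a clique $P_j$ and its last two a clique $P_j'$, with
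\[
|P_j|=|P_j'|=k+1-(j-1)s.
\]
Its middle layer $U_j$ is joined to the first layer of the tube if $j$ is odd, and to the last if $j$ is even. Let $\G_j$ consist of the tube and the branches $j,\dots,h$, and let $\G=\G_1$.

List the layers of $P_1,U_1,\dots,P_h,U_h$, then those of the tube, then those of $P_h',\dots,P_1'$, following each chain. This layout has width $k$, so $s_N^i(\G)\le k$ by Lemma \ref{lem:convoy}. Since $|P_1|=k+1$, equality holds.

\medskip\noindent\textbf{II.} \emph{Nested intervals.} Fix an internal search with at most $K$ searchers. Let $\alpha_0=0$ and let $\beta_0$ be its final time. We find times $\alpha_0<\alpha_1<\dots<\alpha_h<\beta_h<\dots<\beta_0$ such that:
\begin{enumerate}
\item $\G_{j+1}$ has fewer than $s$ clear nodes at time $\alpha_j$ and is clear at time $\beta_j$;
\item for $j\ge1$, the time $\alpha_j$ is critical for $P_j$ or $P_j'$, and branch $j$ contains at least $s$ frontier nodes throughout $(\alpha_j,\beta_j]$.
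\end{enumerate}

Suppose this is done up to $j-1$. Both $P_j$ and $P_j'$ have critical times in $(\alpha_{j-1},\beta_{j-1})$, and we consider only these times. At a critical time of $Q\in\{P_j,P_j'\}$, the number of frontier nodes in $\G_j-Q$ is at most
\[
K-(j-1)s-(|Q|-1)=r<s.
\]
Deleting fewer than $s$ nodes leaves $\G_j-Q$ connected. So either $\G_j-Q$ is clear, and we call the time \emph{late}, or it has fewer than $s$ clear nodes, and we call the time \emph{early}.

A critical time of one clique at which the other is clear is late. In particular the last critical time is late. Let $\beta_j$ be the first late time, say for $P_j'$. Let $\alpha_j$ be the last critical time of $P_j$ before $\beta_j$; it is early. Then $P_j$ is clear throughout $(\alpha_j,\beta_j]$. The clique $P_j'$ has a dirty node throughout this interval, since otherwise it would have a late critical time before $\beta_j$. By \textbf{L1}, both requirements hold.

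\medskip\noindent\textbf{III.} \emph{Counting moves.} At time $\alpha_j$ at least $0.9k$ searchers are in branch $j$. There are at most $1.1k$ searchers in all. So at least $0.7k$ of them cross the tube between $\alpha_j$ and $\alpha_{j+1}$, and the search makes at least $0.7k(h-1)\ell=\Omega(Nk^2/s^2)$ moves.
\end{proof}

\subsection{IMC search}

In IMC search the long connection can be a single path, which gains a factor $r+1$. The next lemma allows us to use this path many times, although every part already cleared provides a shortcut.

\begin{lemma}\label{lem:pairs}
Let $p\ge16$ be a power of two. There are disjoint pairs $(x_g,y_g)$, $0\le g\le q$, of points of the path $0,1,\dots,p$, with $q<p/4$ and $(x_0,y_0)=(0,p)$, such that $\sum_{g\ge1}d_g=\Omega(p\log^2p)$. Here $d_g$ is the distance from $x_g$ to $y_g$ after the two points of each earlier pair have been identified.
\end{lemma}

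\begin{proof}
For $i=4,\dots,\log p$ in turn, choose $2^{i-3}$ pairs among the $2^{i-1}$ odd multiples of $p/2^i$. Before each choice at least $2^{i-2}$ of these points are unused. With the identifications made so far, the multiples of $p/2^i$ form a graph of maximum degree at most $4$, whose edges have length $p/2^i$. A ball of radius $\rho$ edges has at most $2\cdot3^\rho$ vertices. So we can choose two unused points which are at least $(i-3)/2$ edges apart. The pairs chosen for $i$ contribute at least $(i-3)p/16$.
\end{proof}

\begin{theorem}\label{thm:lowimc}
Let $k$ be sufficiently large, $N\ge k^4$ and $0\le r\le k$. Some graph $\G$ with at most $N$ nodes has $s_N^{imc}(\G)=s_N^i(\G)=k$, and every IMC search of it with at most $k+r$ searchers makes
\[
\Omega\Big(\frac{Nk^2}{r+1}\,\log^2\frac{k}{r+1}\Big)\quad\text{moves.}
\]
\end{theorem}

\begin{proof}
Put $s=r+3$, $m=\lfloor k/20\rfloor$, $h=\lfloor m/s\rfloor$, and $a_j=m+js$ for $0\le j\le h$. Thus $m\le a_j\le2m$. By Lemma \ref{lem:spider} we may assume $h\ge16$. Let $p$ be the largest power of two not exceeding $h$, take the pairs of Lemma \ref{lem:pairs}, and put $\ell=\lfloor N/(4p)\rfloor$.

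\medskip\noindent\textbf{I.} \emph{The graph.} The \emph{base} is a path consisting of \emph{sites} $0,\dots,p$ of $m$ consecutive nodes each, separated by gaps of $\ell$ nodes. For $0\le g\le q$ put
\[
B_g=k-1-(q-g)s,\qquad w_0=(q+1)s,\qquad w_g=s\quad(g\ge1).
\]
\emph{Gadget} $g$ is a layered graph with three arms, which meet in a \emph{junction} layer of size $a_h$.
\begin{enumerate}
\item The first arm, read toward the junction, consists of a \emph{tip} of $w_g(K+1)$ layers of size $a_0$, layers $X_1,\dots,X_h$ of sizes $a_1,\dots,a_h$, and a \emph{bridge} of $K+1$ layers of size $a_h$. For $j\ge1$, a pendant layer at $X_j$ forms with $X_j$ a clique $P_j$ of size $B_g-a_j$.
\item The second arm, read toward the junction, consists of layers $Y_0,\dots,Y_h$ of sizes $a_0,\dots,a_h$. For $j\ge1$, a pendant layer at $Y_j$ forms with $Y_j$ a clique $R_j$ of size $B_g-a_{j-1}$.
\item The third arm, read from the junction, consists of $K+2$ layers of size $a_h$ and one final layer. Its last two layers form a clique $F_g$ of size $B_g$.
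\end{enumerate}
Every layer has at least $m$ nodes. The gadget is attached to the base by $w_g$ disjoint edges, called \emph{connectors}; their ends on the base are their \emph{feet}. One connector joins site $y_g$ to $Y_0$. The others join site $x_g$ to the tip layers numbered $1,\,1+(K+1),\,1+2(K+1),\dots$.

Take two copies of the base with its gadgets. Join the first node of site $0$ in each copy to the same node $o$ of a $(k+1)$-clique. The resulting graph $\G$ has $2p\ell+O(k^3)\le N$ nodes.

\medskip\noindent\textbf{II.} \emph{The search number.} The $(k+1)$-clique requires $k$ searchers. With $k$ searchers, clear this clique, ending at $o$. Keep a guard at $o$ and treat the copies in turn. First clear the base, leaving guards on the $(2q+1)s\le m$ feet. Then clear the gadgets in the order $0,\dots,q$; exactly $B_g$ searchers are available for gadget $g$.

Sweep its tip and $Y_0$. For $j=1,\dots,h$, advance on the second arm to $Y_j$ and clear $R_j$, while $a_{j-1}$ guards hold the first arm. Then advance on the first arm to $X_j$ and clear $P_j$, while $a_j$ guards hold the second arm. Finally sweep the bridge, the junction and the third arm. Clearing $R_j$, $P_j$ or $F_g$ takes at most $B_g$ searchers, including these guards. All other operations take at most $7m\le B_g$. So both search numbers equal $k$.

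\medskip\noindent\textbf{III.} \emph{The order of the gadgets is forced.} Fix an IMC search with at most $K$ searchers, and a copy which does not contain the first node cleared. Every clear node of this copy is joined to $o$ by a clear path. By monotonicity each clique $Q$ has exactly one critical time $t(Q)$.

Call a gadget \emph{dormant} if none of its layers is swept, \emph{finished} if all are, and \emph{active} otherwise. By \textbf{L1}, an active gadget contains at least $m$ frontier nodes. By \textbf{L2}, no clear path passes through a dormant gadget from one connector to another. Moreover, each connector of a dormant gadget whose foot is clear has an end in the frontier.

At time $t(F_g)$, the number of frontier nodes outside $F_g$ is at most
\begin{equation}\label{eq:budget}
K-B_g+1=r+2+(q-g)s<(q-g+1)s\le m.
\end{equation}
So no other gadget is active. By \textbf{L1}, the layers of gadget $g$ outside $F_g$ are all swept or all unswept. The second case is excluded by \textbf{L2}, applied to the third arm. Hence gadget $g$ becomes finished at time $t(F_g)+1$.

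The first gadget to be finished is gadget $0$. For suppose it is gadget $g\ge1$. At time $t(F_g)$ all others are dormant, so a clear path from $o$ to gadget $g$ contains all of site $0$. The $w_0-1\ge qs$ connectors at that site then contradict \eqref{eq:budget}.

Consider the time $t(R_1)$ in gadget $0$; all other gadgets are still dormant. Suppose that a layer of the bridge is swept. Applying \textbf{L1} in the direction of $F_0$, we find that the frontier has at least
\[
|R_1|-1+a_h=k-2+(h-q)s>K
\]
nodes, which is impossible. So no clear path crosses the bridge, and the clear nodes of $R_1$ are joined to $o$ through site $p$. Therefore the sites $1,\dots,p-1$ are clear from this time on, and every dormant gadget $g\ge1$ accounts for $s$ frontier nodes.

By \eqref{eq:budget}, at most $q-g$ other gadgets are unfinished at time $t(F_g)$. So the gadgets are finished in the order $0,1,\dots,q$. While gadget $g\ge1$ is active, the later gadgets are dormant, and so gadget $g$ contains at most
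\begin{equation}\label{eq:inside}
K-(q-g)s=B_g+s-2
\end{equation}
frontier nodes.

\medskip\noindent\textbf{IV.} \emph{The arms must alternate.} Fix $g\ge1$. At time $t(R_j)$ the gadget is active, since one layer of $R_j$ is swept, and $F_g$ has a dirty node. If $X_j$ or a layer of the bridge were swept, \textbf{L1} would give a frontier layer of size at least $a_j$, disjoint from $R_j$. But $|R_j|-1+a_j=B_g+s-1$, contrary to \eqref{eq:inside}. In the same way, $Y_{j+1}$ is not swept at time $t(P_j)$. Hence
\[
t(R_1)<t(P_1)<t(R_2)<\dots<t(P_{h-1})<t(R_h),
\]
and at time $t(R_h)$ no clear path crosses the bridge.

Between $t(R_j)$ and $t(P_j)$, where $j<h$, at least $|R_j|+|P_j|-2-K\ge k/2$ searchers travel from $R_j$ to $P_j$. By monotonicity, all nodes they visit are clear at time $t(R_h)$. So they cross neither the bridge nor a later gadget. Each of them goes from site $y_g$ to site $x_g$ through the base and the earlier gadgets, which takes at least $\ell d_g$ moves. The total number of moves is therefore at least
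\[
\frac k2\,(h-1)\,\ell\sum_{g\ge1}d_g=\Omega(Nkh\log^2h).
\]
Since $h=\Theta(k/(r+1))$, the theorem follows.
\end{proof}

Applying Theorem \ref{thm:internal} to the same graphs compares the two kinds of search directly.

\begin{corollary}
For all large $k$ there is a graph with at most $N=k^4$ nodes and $s_N^i=s_N^{imc}=k$ on which $k+\lfloor\sqrt k\rfloor$ searchers have an internal search with $O(Nk\log^5k)$ moves, while every IMC search by this team makes $\Omega(Nk^{3/2}\log^2k)$ moves.
\end{corollary}

\section{Conclusion}\label{sec:con}

We have studied the number of moves which $k+r$ searchers, $0\le r\le k$, need on graphs of search number $k$. For large $k$ and $N\ge k^4$ we obtained two kinds of results.
\begin{enumerate}
\item For a minimal team, the worst case is determined up to a constant factor. It is linear in $N$, and the IMC restrictions increase it by a factor of order $\log^2k$.
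\item With spare searchers, it is determined up to a factor polylogarithmic in $N$. It decreases like $1/r$ for IMC search. For internal search it decreases like $1/r^2$, until it reaches $Nk$ at $r$ of order $\sqrt k$.
\end{enumerate}

The following questions remain open.
\begin{enumerate}
\item Can the powers of $\log N$ in Theorems \ref{thm:upper} and \ref{thm:internal} be replaced by powers of $\log k$?
\item We do not minimize the number of moves on a given graph. Since every search makes at least $N$ moves, our IMC search with $k$ searchers is within a factor $O(k^2\log^2k)$ of the shortest. How much better can a polynomial algorithm do, given some search with $k$ searchers?
\item Our lower bounds use large cliques. What are the trade-offs for planar graphs of bounded degree, which are closer to floor plans?
\end{enumerate}

\appendix

\section{Appendix: The Total Length of the Detours}\label{app}

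Here we prove Lemma \ref{lem:cycle}. Part I follows the ball-packing and girth argument of \cite{AAB}, with the number of live vertices in place of the number of terminals. By itself it gives $O(m\log K)$ at each distance scale. Parts II and III show that all scales together contribute no more than $O(\log K)$ times this amount.

\begin{proof}[Proof of Lemma \ref{lem:cycle}]
We may assume $K\ge2$. Let $\Gamma$ be the final graph and $\Gamma_j$ the graph just before $e_j$ is inserted. Put $\lambda=\lceil c\log K\rceil$, where $c\ge5$ is a large constant. The edges with $\delta_j<2\lambda$ contribute $O(m\lambda)$. For a power of two $d\ge\lambda$, put
\[
J_d=\{j:d\le\delta_j<2d\},\qquad R=\lfloor d/\lambda\rfloor.
\]
We consider only those $d$ for which $J_d$ is nonempty.

\medskip\noindent\textbf{I.} \emph{One scale.} Go through $j\in J_d$ in increasing order, and through the two ends $x$ of $e_j$. If the ball of radius $R$ about $x$ in $\Gamma_j$ is disjoint from all earlier \emph{cores}, make its vertex set a new core with center $x$. In either case, assign $x$ to the core nearest to it in $\Gamma_j$, preferring the oldest in a tie. Then $x$ is within distance $2R$ of the center of this core. Let $c_d$ be the number of cores. Let $\Delta$ be the multigraph on the cores which has, for each $j\in J_d$, an edge between the cores assigned to the ends of $e_j$.

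If $\Delta$ has a cycle of length $i$ whose latest edge is $j$, then $d\le\delta_j\le4Ri+i-1$. So the girth of $\Delta$ is at least $\lambda/5$.

Next we show that $\Delta$ has pathwidth at most $K+1$. Fix $j$. Let $U$ be a core created before $j$ to which an end $x$ of some $e_{j'}$, $j'\ge j$, is assigned. Take a shortest path from $x$ to $U$ in $\Gamma_{j'}$. Let $v$ be its first vertex from which the rest of the path lies in $\Gamma_j$. Then $v$ is incident with an edge of index at least $j$. It is also incident with an edge of $\Gamma_j$, on the path or inside $U$. So $v$ is live. Among the cores created before $j$, the core $U$ is the nearest to $v$ in $\Gamma_j$, with the same tie rule; otherwise $x$ would not have been assigned to $U$. Hence there are at most $K$ such cores $U$. Together with the two cores of $e_j$, they form the $j$-th bag of a path decomposition.

A graph of minimum degree at least $3$ and girth at least $8i+3$ has a minor of minimum degree at least $3\cdot2^i$ \cite[Section 7.2]{Diestel}. Every simple minor of $\Delta$ has a vertex of degree at most $K+1$. So, for large $c$, no subgraph of $\Delta$ has minimum degree $3$ or more. Thus $|J_d|\le2c_d$, and
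\begin{equation}\label{eq:scale}
\sum_{j\in J_d}\delta_j=O(\lambda Rc_d).
\end{equation}
The cores are disjoint and each has more than $R$ vertices, so $Rc_d\le m$. This settles the $O(\log K)$ scales with $R<320K$.

\medskip\noindent\textbf{II.} \emph{Distributing the vertices among the scales.} For each remaining scale $d$, choose an odd integer $\sigma$ with $R/(8K)\le\sigma\le R/(4K)$, and put $\varepsilon=\sigma/40$. Then $\varepsilon\ge1$, $d/\sigma\ge20K$ and $d/\varepsilon=O(K\lambda)$. From now on, distances are taken in $\Gamma$ unless stated otherwise. A set is \emph{separated} if its points are at distance at least $\sigma$ from each other.

Partition the vertices into paths $Q_0,Q_1,\dots$, independently of $d$. The path $Q_0$ is a single vertex. To obtain $Q_i$, take a vertex farthest from $Q_0\cup\dots\cup Q_{i-1}$ and a shortest path from it to this union, and omit the last vertex. The \emph{depth} of $v\in Q_i$ is its distance to the earlier paths, and the vertex of $Q_0$ has depth $0$. The sizes $|Q_1|,|Q_2|,\dots$ do not increase.

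Let $S_d$ be the union of $Q_0$ and the paths with at least $\varepsilon$ vertices. It is connected, and every vertex is at distance less than $\varepsilon$ from it. Call a vertex of $S_d$ \emph{shallow} if its depth is at most $16d$, and \emph{deep} otherwise. Let $m_d$ be the number of shallow vertices. A path $Q_i$, $i\ge1$, contributes at most $\min(|Q_i|,16d)$ to $m_d$, and contributes only if $d=O(K\lambda|Q_i|)$. Therefore
\begin{equation}\label{eq:shallow}
\sum_dm_d=O(m\log K).
\end{equation}

Call a vertex \emph{bad} if some deep vertex is within distance $2\varepsilon$ of it, and \emph{good} otherwise. For a separated set with at least two points we have the following.
\begin{enumerate}
\item[\textbf{S1}] It has at most $m_d/\varepsilon$ good points. Indeed, $|S_d|\ge|Q_1|\ge\sigma/2$. So the ball of radius $2\varepsilon$ about a good point contains at least $\varepsilon$ vertices of $S_d$, all shallow. These balls are disjoint.
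\item[\textbf{S2}] If its diameter is $D\le15d$, it has at most $2+D/(0.9\sigma)$ bad points. Indeed, two deep vertices within distance $16d$ lie on the same $Q_i$, by the definition of depth. So deep vertices chosen near the bad points lie on one shortest path. Their distances are between $\sigma-4\varepsilon=0.9\sigma$ and $D+4\varepsilon$.
\end{enumerate}

\medskip\noindent\textbf{III.} \emph{We have $Rc_d=O(m_d)$.} Separated sets can be obtained as follows. Mark vertices at spacing $\sigma$ along a shortest path of some $\Gamma_j$. Their balls of radius $(\sigma-1)/2$ in $\Gamma_j$ are disjoint. Discard the at most $K$ marks whose balls contain a live vertex. The other balls receive no further edge, so they are also balls of $\Gamma$. Hence the remaining marks are separated.

First apply this to a shortest path between the ends of $e_j$, where $j\in J_d$. At least $\delta_j/\sigma-K$ marks remain. They lie on a cycle of length $\delta_j+1$, so their diameter is at most $(\delta_j+1)/2\le d$, and they are within distance $d$ of $e_j$. By \textbf{S2}, the number of good marks is at least
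\[
\frac{\delta_j}{\sigma}-K-3-\frac{\delta_j}{1.8\sigma}\ \ge\ \frac{d}{4\sigma}.
\]
Let $J'\subseteq J_d$ be a maximal set whose edges are at distance more than $3d$ from each other. The marks of these edges together are separated, so \textbf{S1} gives $|J'|\,d\le160\,m_d$.

Next, in each core, mark a shortest path of length $R-\sigma$ starting at the center, in the graph in which the core was created. At least $R/(2\sigma)$ marks remain, and their balls lie inside the core. Since the cores are disjoint, we get a separated set of at least $Rc_d/(2\sigma)$ points. Each is within distance $5d$ of an edge of $J'$. So the set splits into at most $|J'|$ groups of diameter at most $15d$. By \textbf{S1} and \textbf{S2},
\[
\frac{Rc_d}{2\sigma}\le\frac{m_d}{\varepsilon}+|J'|\Big(2+\frac{17d}{\sigma}\Big)=O\Big(\frac{m_d}{\sigma}\Big).
\]
Together with \eqref{eq:scale} and \eqref{eq:shallow}, this gives $\sum_j\delta_j=O(m\log^2K)$.
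\end{proof}

\end{document}
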